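# What are factors and loadings worth under an exposure constraint? Exact costs of estimating minimum variance portfolios from noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what an investor who minimizes variance under a gross-exposure limit $\gamma$ gains from knowing the factors or their loadings. The model is Gaussian, with constant covariances, a fixed number of factors, and $d$ synchronously observed prices, with or without microstructure noise. The loadings fill a convex set that excludes the origin. With $N$ the effective sample size, we assume $d\ge N^{4/5}$, and that $\log d$ and the sizes of the known idiosyncratic blocks are $O(N^{1/4})$.

The answer changes at the exposure $\gamma^*$ at which the factors can first be hedged. Below $\gamma^*$, the minimax excess variance is asymptotically $2\gamma h\sqrt{2\log(d/\sqrt N)/N}$, where $h$ is the unhedgeable volatility, whether or not the factors are observed. Above $\gamma^*$ it is $o(1/d)$. At $\gamma^*$, if $d/N\to\infty$, the worst-case ratio of attained to oracle variance is $(d/N)^{1+o(1)}$. With known loadings, the ratio tends to one at every $\gamma$.

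We also find exact Bayes constants for a homoskedastic one-factor market with random betas and $d$ polynomial in $N$. There the ratio at $\gamma^*$ can tend to one if $d\ll N^{3/2}$, and diverges for every rule that lacks the loadings if $d\gg N^{3/2}$. One rule, which uses neither factors nor loadings, attains both the minimax and the Bayes constants.

## 1. Introduction

A factor model can be fitted to a large panel of returns in three ways: by time-series regression (TSR) on known factors, by cross-sectional regression (CSR) on known loadings, or by principal component analysis (PCA). Dai, Lu and Xiu (2019) develop all three for high-frequency data and rank them, in that order, by their convergence rates in matrix norms. Their empirical comparison uses a different criterion, the risk of the minimum variance portfolio under a gross-exposure limit $\gamma$. In this paper, we ask what each kind of knowledge is worth under that criterion when it is used optimally, and how its worth varies with $\gamma$.

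The usual link between the two criteria is the bound of Fan, Zhang and Yu (2012): the excess variance of a plug-in portfolio is at most $2\gamma^2\|\widehat\Sigma-\Sigma\|_{\rm MAX}$. This bound increases with $\gamma$, and it does not control the ratio of attained to oracle variance when the latter is of order $1/d$.

We find a different pattern. Our results are for the Gaussian, synchronous, constant-covariance model of Section 2, under the growth conditions stated in the abstract. They turn on the smallest exposure $\gamma^*$ at which the factors can be hedged.

Below $\gamma^*$, the investor must pick the stocks with the most extreme loadings, and errors in those loadings have a first-order cost. We determine its minimax constant, which observing the factors leaves unchanged. Above $\gamma^*$, a hedging error can be measured on fresh data and corrected, and the excess variance falls to $o(1/d)$. At $\gamma^*$, the oracle can be almost fully hedged while the investor has no exposure left for corrections, so the variance ratio can diverge. Knowing the loadings removes both the first-order cost and the divergence.

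A first related literature studies estimated minimum variance portfolios. Jagannathan and Ma (2003) interpret short-sale constraints as shrinkage, and Fan, Li and Yu (2012) extend the exposure bound to high-frequency data. Cai et al. (2020) and Ding, Li and Zheng (2021) obtain ratio consistency relative to the unconstrained minimum. Goldberg, Papanicolaou and Shkolnik (2022) correct the hedging bias caused by estimated loadings. Kondor, Papp and Caccioli (2017) study a different transition under an $\ell_1$ constraint, which is driven by the ratio of dimension to sample size.

A second literature describes the oracle portfolio. Green and Hollifield (1992) explain why a dominant factor produces short positions. Clarke, de Silva and Thorley (2011) and Gunther, Kercheval and Sowunmi (2026) show that the long-only solution selects low betas. On the estimation side, Fan, Liao and Mincheva (2013) and Li et al. (2018) show that latent factors can cost nothing in matrix-norm rates. We are not aware of earlier exact constants for the constrained portfolio, or of the divergence at $\gamma^*$.

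Our methods borrow from several sources. The order $\sqrt{\log(d/\sqrt N)/N}$ is that of convex aggregation (Tsybakov, 2003). The factor $\sqrt{2\log(\cdot)}$ and the sparse priors come from the normal means problem (Donoho and Johnstone, 1994). Sorting on betas in one sample and measuring the sorted portfolios in another goes back to Black, Jensen and Scholes (1972) and Fama and MacBeth (1973).

Section 2 gives the model. Section 3 treats the three scenarios. Section 4 studies a market with random betas, and Section 5 concludes. Proofs are in the Appendix.

## 2. Model setup and assumptions

### 2.1. Notation

For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $J=I_d-\mathbf 1\mathbf 1^\top/d$, and $\bar\Phi$ for the standard normal tail. The positive constants $c,C$ may change between appearances. All limits are along a sequence of markets with $n\to\infty$.

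### 2.2. Factor dynamics

**Assumption 1.** On $[0,1]$, the $d$ log-prices satisfy $Y=\beta X+Z$, where $X$ and $Z$ are independent Brownian motions with covariance matrices $I_r$ and $\Gamma$. The number of factors $r$ is fixed.

Thus $\Sigma=\beta\beta^\top+\Gamma$. The unit factor covariance is a normalization, under which the rows $b_i$ of $\beta$ are measured in units of volatility.

**Assumption 2.** All $b_i$ belong to a fixed compact convex set $K\subset\mathbb R^r$ with nonempty interior, and $0\notin K$. For every open ball that meets $K$, the fraction of the $b_i$ in that ball has a positive lower limit.

The condition $0\notin K$ holds, for example, when all market betas are bounded below by a positive number.

### 2.3. Sparsity

We use the structure behind the location thresholding of Fan, Furger and Xiu (2016).

**Assumption 3.** $\Gamma$ is block diagonal for a known partition into blocks of size at most $m$. Its eigenvalues are bounded away from zero and infinity, and $\Gamma_{ii}\le\sigma^2$.

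### 2.4. Microstructure noise

**Assumption 4.** The data are the $n$ increments of $Y^\star_j=Y_{j/n}+\varepsilon_j$, $0\le j\le n$. The $\varepsilon_j$ are i.i.d. $\mathcal N(0,\Psi)$ and independent of $(X,Z)$. The matrix $\Psi$ is diagonal, with entries at most $a^2$ for a fixed $a\ge0$.

As in Gloter and Jacod (2001), a sine transform diagonalizes the noise. The vectors
$$y_t=\sqrt{\tfrac{2n}{n+1}}\sum_{j=1}^n\sin\!\Big(\frac{\pi jt}{n+1}\Big)(Y^\star_j-Y^\star_{j-1}),\qquad 1\le t\le n,$$
are equivalent to the data. They satisfy
$$y_t=\beta x_t+e_t,\qquad x_t\sim\mathcal N(0,I_r),\qquad e_t\sim\mathcal N(0,\Gamma+v_t\Psi),$$
where all $x_t,e_t$ are independent and $v_t=4n\sin^2(\pi t/(2n+2))$. We define the effective sample size by
$$N=\sum_{t=1}^nq_t,\qquad q_t=(\sigma^2+a^2v_t)^{-1}.$$
It equals $n/\sigma^2$ if $a=0$, and is asymptotic to $\sqrt n/(2a\sigma)$ if $a>0$.

**Assumption 5.** $d\ge N^{4/5}$ and $m+\log d=O(N^{1/4})$.

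### 2.5. The exposure constraint

For $\gamma\ge1$, let
$$W_\gamma=\{w:\mathbf 1^\top w=1,\ |w|_1\le\gamma\},\qquad R(w)=w^\top\Sigma w,\qquad R^*(\gamma)=\min_{w\in W_\gamma}R(w).$$
A *rule* is a possibly randomized map from the data to $W_\gamma$. Put
$$K_\gamma=K+\tfrac{\gamma-1}{2}(K-K),\qquad h(\gamma)=\operatorname{dist}(0,K_\gamma),\qquad \gamma^*=\min\{\gamma:0\in K_\gamma\}.$$
Assumption 2 gives $1<\gamma^*<\infty$.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $d\to\infty$. For fixed $\gamma$, we have $h(\gamma)^2\le R^*(\gamma)\to h(\gamma)^2$. For fixed $\gamma>\gamma^*$, we have $R^*(\gamma)\asymp1/d$, and $R^*(\gamma-\eta)/R^*(\gamma)\to1$ whenever $\eta\downarrow0$.*

## 3. Three scenarios and their asymptotic properties

### 3.1. Known factors

Our lower bounds allow the investor to observe the factor returns without noise.

**Theorem 1.** *Suppose Assumptions 1, 4 and 5 hold, with $\Gamma=\sigma^2I_d$ and $\Psi=a^2I_d$. Fix $K$ as in Assumption 2, and $\iota\in(0,1)$. The rules below may use all $x_t$, as well as $K$, $\Gamma$ and $\Psi$.*

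*(i) Fix $\gamma\in[1,\gamma^*)$. For every sequence of rules $w\in W_\gamma$, there are loadings satisfying Assumption 2 for which*
$$R(w)-R^*(\gamma)\ge\big(1-\iota-o_P(1)\big)\,2\gamma h(\gamma)\sqrt{\frac{2\log(d/\sqrt N)}{N}}.$$

*(ii) Suppose $d/N\to\infty$ and $0\le\eta\le c_\iota\sqrt{\log(d/N)/N}$, where $c_\iota>0$ depends only on $\iota$ and $K$. For every sequence of rules $w\in W_{\gamma^*+\eta}$, there are loadings satisfying Assumption 2 for which, with probability approaching 1,*
$$R(w)/R^*(\gamma^*)\ge(d/N)^{1-\iota}.$$

### 3.2. Known loadings

Let $T=\lceil N^{4/5}\rceil$, and split the frequencies into
$$I_1=\{1,\dots,T\},\qquad I_2=\{T+1,\dots,2T\},\qquad I_3=\{2T+1,\dots,n\wedge\lceil N\log N\rceil\}.$$
For $j=1,2$, put $S_j=T^{-1}\sum_{t\in I_j}y_ty_t^\top$. Let $\mathrm{loc}(\cdot)$ retain the diagonal blocks of a matrix, and let $P$ be the orthogonal projection on the column span of $\beta$. The CSR estimator is
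$$\widehat\Sigma_{\rm CSR}=PS_1P+\mathrm{loc}\big((I-P)S_1(I-P)\big).$$
Let $w^{\rm CSR}_\gamma$ minimize $w^\top\widehat\Sigma_{\rm CSR}w$ over $W_\gamma$.

**Theorem 2.** *Suppose Assumptions 1–5 hold. Then*
$$\sup_{\gamma\ge1}R(w^{\rm CSR}_\gamma)/R^*(\gamma)=1+O_P(N^{-11/20}).$$

We do not claim that this exponent is optimal. It suffices to show that the excess variance is of smaller order than in Theorem 1(i).

### 3.3. Neither factors nor loadings

Our rule has three steps.

*Step 1.* Let $(\hat\lambda_j,\hat\xi_j)$, $j\le r$, be the leading eigenpairs of $S_1$. Set
$$V=(\hat\lambda_1^{-1/2}\hat\xi_1,\dots,\hat\lambda_r^{-1/2}\hat\xi_r),\qquad \widehat\Gamma=\mathrm{loc}\Big(S_1-\sum_{j\le r}\hat\lambda_j\hat\xi_j\hat\xi_j^\top\Big).$$

*Step 2.* With $N_3=\sum_{t\in I_3}q_t$, estimate the loadings by
$$\widehat B=N_3^{-1}\sum_{t\in I_3}q_t\,y_ty_t^\top V.$$
For each $\gamma'\ge1$, let $\tilde w_{\gamma'}$ minimize $w^\top(\widehat B\widehat B^\top+\widehat\Gamma)w$ over $W_{\gamma'}$.

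*Step 3.* Let $\mathcal S$ be the span of the following vectors:

- $\tilde w_\gamma$, and $\tilde w_{\gamma-2^{-j}}$ for those $1\le j\le\log_2N$ with $\gamma-2^{-j}\ge1$;
- the columns of $J\widehat B$;
- for each power of two $k\le d$, the equal-weighted portfolios of the $k$ lowest and of the $k$ highest stocks, ranked by the first column of $\widehat B$.

Finally, let $\hat w_\gamma$ minimize $w^\top S_2w$ over $\mathcal S\cap W_\gamma$.

The rule uses $r$, the partition, and the bounds $\sigma$ and $a$. It does not use $K$ or $\gamma^*$.

**Theorem 3.** *Suppose Assumptions 1–5 hold.*

*(i) For fixed $\gamma\in[1,\gamma^*)$,*
$$R(\hat w_\gamma)-R^*(\gamma)\le(1+o_P(1))\,2\gamma h(\gamma)\sqrt{\frac{2\log(d/\sqrt N)}{N}}.$$

*(ii) For any bounded sequence $\gamma$, we have $R(\hat w_\gamma)/R^*(\gamma)=O_P(1+d/N)$. The ratio tends to 1 in probability if $d/N\to0$.*

*(iii) Let $\gamma$ be a bounded sequence, and let $\eta\le\gamma-1$ satisfy $\eta/\sqrt{\log(e+d/N)/N}\to\infty$. Then*
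$$R(\hat w_\gamma)\le(1+o_P(1))\,R^*(\gamma-\eta).$$
*In particular, for fixed $\gamma>\gamma^*$, the ratio $R(\hat w_\gamma)/R^*(\gamma)$ tends to 1 in probability and the excess variance is $o_P(1/d)$.*

### 3.4. A comparison of the three scenarios

The table summarizes Theorems 1–3. Its second row refers to the worst market under Assumptions 1–5.

| Knowledge | $\gamma<\gamma^*$: excess variance | $\gamma=\gamma^*$, $d/N\to\infty$: ratio | $\gamma>\gamma^*$: excess variance |
|---|---|---|---|
| Loadings | $o_P(N^{-1/2})$ | $1+o_P(1)$ | $o_P(1/d)$ |
| Factors, or neither | $\sim2\gamma h\sqrt{2\log(d/\sqrt N)/N}$ | $(d/N)^{1+o(1)}$ | $o_P(1/d)$ |

By this criterion, correct loadings come first, while known factors and latent factors are tied at the precision shown. Relaxing the constraint past $\gamma^*$ reduces the cost of estimation. At $\gamma^*$ and without noise, the worst-case boundary $d\asymp n$ is the one familiar from the unrestricted sample covariance matrix.

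Theorems 1(ii) and 3(iii) also price the missing loadings in units of leverage. When $d/N\to\infty$, an additional exposure of larger order than $\sqrt{\log(d/N)/N}$ suffices to match the oracle. A small multiple of that quantity does not.

## 4. A market with random betas

The least favorable markets place many stocks near the boundary of $K$. We now show that the transition also occurs without such crowding.

Let $r=1$ and $K=[\underline b,\overline b]$, with $0<\underline b<\overline b$. Then
$$\gamma^*=\frac{\overline b+\underline b}{\overline b-\underline b},\qquad h(\gamma)=\tfrac12(\overline b-\underline b)(\gamma^*-\gamma)\quad\text{for }\gamma\le\gamma^*.$$

**Theorem 4.** *Suppose Assumptions 1, 4 and 5 hold, with $r=1$, $\Gamma=\sigma^2I_d$, $\Psi=a^2I_d$, and $d\le N^C$. Let the $b_i$ be i.i.d., independent of $X$, $Z$ and the noise, with a density $\mu$ that is continuous and positive on $K$. Probabilities include the draw of the $b_i$. The rules $w$ below may use all $x_t$, as well as $\mu$, $\Gamma$ and $\Psi$.*

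*(i) Fix $\gamma\in[1,\gamma^*)$, and let $d\ge N^{1+c}$ for some $c>0$. Every rule $w\in W_\gamma$ satisfies*
$$R(w)-R^*(\gamma)\ge(1-o_P(1))\,\frac{2\gamma h(\gamma)}{\sqrt{2N\log(d/N)}},$$
*and $\hat w_\gamma$ attains this bound asymptotically.*

*(ii) If $d/N^{3/2}\to0$, then $R(\hat w_{\gamma^*})/R^*(\gamma^*)\to1$ in probability.*

*(iii) If $d/N^{3/2}\to\infty$, every rule $w\in W_{\gamma^*}$ satisfies*
$$R(w)\ge(1-o_P(1))\,\frac{\gamma^{*2}}{2N\log(d/N^{3/2})},$$
*and $\hat w_{\gamma^*}$ attains this bound asymptotically. Since $R^*(\gamma^*)=O_P(d^{-2/3})$, the ratio $R(w)/R^*(\gamma^*)$ diverges in probability.*

The logarithm is now in the denominator. Adding stocks lowers the cost of estimation in this market, although it raises the worst-case cost. The same rule is first-order optimal in both problems.

In the simulation design of Dai, Lu and Xiu (2019), market betas are uniform on $[0.25,1.75]$. With that factor alone, $\gamma^*=4/3$. Under noise, the boundary between parts (ii) and (iii) is $d\asymp n^{3/4}$.

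## 5. Conclusion

In the model studied here, the value of information to an exposure-constrained investor depends on whether the constraint permits a factor hedge. Exact factor returns improve neither the minimax constant below the hedging threshold nor the polynomial order of the variance ratio at it. Correct loadings improve both.

We have not treated asynchronous trading, stochastic volatility or misspecified loadings. Theorem 2 is therefore compatible with the poor empirical performance of CSR reported by Dai, Lu and Xiu (2019), who suggest misspecification as its cause. The exact order of the excess variance above $\gamma^*$ is also left open.

## Appendix. Mathematical proofs

Throughout, $f=\sqrt R$, $\lambda=(\gamma-1)/2$, and $w^*$ denotes an oracle portfolio. Assumption 3 gives $f(w)\ge c|w|$, and $|w|\ge d^{-1/2}$ on $W_\gamma$. The function $R$ is bounded on $W_\gamma$ for bounded $\gamma$.

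### A.1. Proof of Proposition 1

Choose $r+1$ affinely independent points of $K$. Take balls around them so small that, in every direction, two of the balls have projections a fixed distance apart. Assumption 2 then gives
$$cd\,I_r\preceq\beta^\top J\beta\preceq\beta^\top\beta\preceq Cd\,I_r.\tag{A.1}$$

A portfolio in $W_\gamma$ has short mass $\lambda'\le\lambda$. Hence $\beta^\top w\in K+\lambda'(K-K)\subset K_\gamma$, and $R^*\ge h^2$.

Write the point of $K_\gamma$ nearest to the origin as
$$p=(1+\lambda)p_+-\lambda p_-,\qquad p_\pm\in K.\tag{A.2}$$
Fix $\delta>0$. Spread long mass $1+\lambda$ evenly over the stocks within $\delta$ of $p_+$, and short mass $\lambda$ over those within $\delta$ of $p_-$. The resulting $w_0\in W_\gamma$ has $|w_0|^2=O(1/d)$ and $|\beta^\top w_0-p|\le\gamma\delta$. Thus $R^*\to h^2$.

Next take $\gamma'>\gamma^*$. Construct $w_0$ at $\gamma^*$, where $p=0$, and add
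$$z=-J\beta(\beta^\top J\beta)^{-1}\beta^\top w_0.$$
By (A.1), $|z|\le C\delta/\sqrt d$, and so $|z|_1\le C\delta$. For small $\delta$, the portfolio $w_0+z$ belongs to $W_{\gamma'}$ and has no factor exposure. Hence $R^*(\gamma')\asymp1/d$.

Finally, $R^*$ is convex and nonincreasing. For $\gamma^*<\gamma'<\gamma-\eta$,
$$0\le R^*(\gamma-\eta)-R^*(\gamma)\le\frac{\eta}{\gamma-\gamma'}R^*(\gamma')=O(\eta/d).\qquad\blacksquare$$

### A.2. Proof of Theorem 1

We put a prior on the loadings, under which some stocks are labeled *good*. Let $\pi_i$ be the posterior probability that stock $i$ is good, and put $G(w)=\sum_{i\text{ good}}|w_i|$.

**Lemma 1.** *Let $\tau\to0$ and $Q=\#\{i:\pi_i>\tau\}$. Every rule with bounded gross exposure satisfies*
$$G(w)\le o_P(1)+\sqrt Q\,|w|.$$
*Moreover, conditionally on the factors, $\mathbb EQ\le\tau^{-1}\sum_i\mathbb P(i\text{ good},\ \pi_i>\tau)$.*

*Proof.* The stocks with $\pi_i\le\tau$ contribute a term whose posterior mean is at most $\tau|w|_1$. The others contribute at most $\sqrt Q|w|$, by Cauchy–Schwarz. The last claim follows from $\mathbb P(i\text{ good},\pi_i>\tau)=\mathbb E[\pi_i1\{\pi_i>\tau\}]$. ∎

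*The prior.* Take $p,p_\pm$ from (A.2), at $\gamma$ in part (i) and at $\gamma^*$ in part (ii). In part (i), let $u=p/|p|$. In part (ii), let $u$ be a limit point of these unit vectors as $\gamma\uparrow\gamma^*$, so that $u^\top y\ge0$ on $K_{\gamma^*}$.

Fix an interior point $p_0$ of $K$. For a sequence $\vartheta\to0$, set $\varphi(y)=(1-\vartheta)y+\vartheta p_0$.

Form two groups of $\lfloor d/4\rfloor$ stocks, with base loadings $\varphi(p_+)$ and $\varphi(p_-)$. Independently, each stock in these groups is good with probability $\rho$, in which case a vector $\delta_+$ or $\delta_-$, according to its group, is added to its loading. The remaining stocks have loadings $\varphi(z_i)$, where $(z_i)$ is a fixed sequence equidistributed in $K$. Assumption 2 holds for every realization, provided that the good loadings lie in $K$.

Since $\mathbf 1^\top w=1$, every $w\in W_{\gamma'}$ satisfies
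$$u^\top\beta^\top w\ge(1-\vartheta)\min_{y\in K_{\gamma'}}u^\top y+\vartheta u^\top p_0-\max_\pm|\delta_\pm|\,G(w).\tag{A.3}$$

Given the factors, the stocks are independent. For a good stock, the log-likelihood ratio of good against not good is $\mathcal N(\nu_\pm^2/2,\nu_\pm^2)$, where
$$\nu_\pm^2=\sum_tq_t(\delta_\pm^\top x_t)^2=(1+o_P(1))N|\delta_\pm|^2.$$
Here we used $\sum_tq_t^2\le N/\sigma^2$. We have $\pi_i>\tau$ exactly when the log-likelihood ratio exceeds
$$\ell=\log\frac{\tau(1-\rho)}{\rho(1-\tau)}.$$
Therefore, if $\nu_\pm\le\bar\nu\le\sqrt{2\ell}$ with probability approaching 1, Lemma 1 gives
$$Q=O_P\Big(d\rho\,\tau^{-1}\exp\big\{-\tfrac12(\ell/\bar\nu-\bar\nu/2)^2\big\}\Big).\tag{A.4}$$

*Part (i).* Set
$$L=\log(d/\sqrt N),\quad \rho=e^{-L},\quad \tau=1/L,\quad \Delta=(1-\iota)\sqrt{2L/N},\quad \delta_\pm=\mp\Delta u.$$
Take $\vartheta=C\Delta$, with $C$ large enough that $p_0\pm u/C\in K$. The good loadings then lie in $K$.

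We have $\ell\sim L$, and may take $\bar\nu=(1-\iota/2)\sqrt{2L}$. Eventually $\ell/\bar\nu-\bar\nu/2\ge\iota\sqrt{L/2}$. Thus (A.4) gives $Q=O_P(\sqrt N\,Le^{-\iota^2L/4})$, and $\Delta^2Q=o_P(\Delta)$.

Put $h_1=u^\top\varphi(p)$, which tends to $h$. By (A.3), Lemma 1, and the inequality $y^2\ge2h_1y-h_1^2$,
$$R(w)\ge h_1^2-2h_1\Delta\big(o_P(1)+\sqrt Q|w|\big)+\sigma^2|w|^2\ge h_1^2-o_P(\Delta).$$

With probability approaching 1, each group contains at least $\sqrt N/8$ good stocks. Spreading the long and short masses over them gives factor exposure $\varphi(p)-\gamma\Delta u$. Its component orthogonal to $u$ is $O(\Delta)$. Hence
$$R^*(\gamma)\le(h_1-\gamma\Delta)^2+O_P(\Delta^2+N^{-1/2})=h_1^2-2\gamma h\Delta+o_P(\Delta).$$
Subtracting proves the claim under the prior.

*Part (ii).* Write $\omega=\operatorname{diam}K$, and set
$$L=\log(d/N),\quad \rho=e^{-\iota L},\quad \tau=1/L,\quad \vartheta=\frac{\iota}{5\omega}\sqrt{L/N},\quad \delta_\pm=\vartheta(p_\pm-p_0).$$
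The good loadings are now $p_\pm$.

We have $\ell\sim\iota L$, and may take $\bar\nu=\iota\sqrt L/4$. Eventually $\ell/\bar\nu-\bar\nu/2\ge2\sqrt L$. Thus (A.4) gives $Q=O_P(NLe^{-L})$, and $\vartheta^2Q=o_P(1)$.

Because $p_0$ is interior to $K\subset K_{\gamma^*}$, we have $u^\top p_0>0$. On $K_{\gamma^*+\eta}$, we have $u^\top y\ge-\eta\omega/2$. If $\eta\le\vartheta u^\top p_0/\omega$, which defines $c_\iota$, then (A.3) and Lemma 1 yield
$$u^\top\beta^\top w\ge\vartheta\big(u^\top p_0/2-o_P(1)\big)-o_P(1)|w|.$$
Consequently $R(w)\ge cL/N$ with probability approaching 1.

Spreading the two masses over the good stocks gives zero factor exposure at $\gamma^*$. So, with probability approaching 1,
$$R^*(\gamma^*)\le\frac{C}{d\rho}=\frac CN\Big(\frac Nd\Big)^{1-\iota}.$$
Since $L\to\infty$, the claim follows under the prior.

In both parts, for each $n$ some realization of the labels gives the asserted event at least its prior-averaged probability. Choosing these realizations completes the proof. ∎

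### A.3. Proof of Theorem 2

We use two lemmas. The first is a constrained version of the Kantorovich inequality.

**Lemma 2.** *Let $S$ be positive definite. Suppose a symmetric $\widehat S$ satisfies $|w^\top(\widehat S-S)w|\le\epsilon\,w^\top Sw$ on a subspace, with $\epsilon<1$. If $\hat w$ minimizes $w^\top\widehat Sw$ over a convex subset $\mathcal C$ of that subspace, then*
$$(1-\epsilon^2)\,\hat w^\top S\hat w\le w^\top Sw\qquad\text{for all }w\in\mathcal C.$$

*Proof.* Put $z=\hat w-w$ and $|z|_S^2=z^\top Sz$. Optimality gives $\hat w^\top\widehat Sz\le0$. Hence
$$|\hat w|_S^2-|w|_S^2=2\hat w^\top Sz-|z|_S^2\le2\epsilon|\hat w|_S|z|_S-|z|_S^2\le\epsilon^2|\hat w|_S^2.\qquad\blacksquare$$

Set $\kappa=N^{-11/40}$. Let $\mathsf Y=\beta\mathsf X+\mathsf U$ collect the observations in $I_1$ as columns. A subscript $g$ selects the rows in block $g$.

**Lemma 3.** *We have*
$$\|\mathsf X\mathsf X^\top/T-I_r\|+\|\mathsf U\|/\sqrt{dT}=O_P(N^{-2/5}),$$
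$$\max_g\big(\|\mathsf U_g\mathsf U_g^\top/T-\Gamma_g\|+\|\mathsf U_g\mathsf X^\top/T\|\big)=O_P(\kappa).$$
*On any subspace of dimension $O(\log d)$ that is independent of the observations in $I_2$, the relative error of $S_2$ with respect to $\Sigma$, in the sense of Lemma 2, is $O_P(\kappa)$.*

*Proof.* Let $\zeta_1,\dots,\zeta_T$ be independent centered Gaussian vectors in $\mathbb R^k$, with covariance matrices of bounded norm. A net argument and Bernstein's inequality (Vershynin, 2018, proof of Theorem 4.6.1) give
$$\Big\|T^{-1}\sum_t(\zeta_t\zeta_t^\top-\mathbb E\zeta_t\zeta_t^\top)\Big\|\le C\Big(\sqrt{\frac{k+x}T}+\frac{k+x}T\Big)$$
with probability at least $1-2e^{-x}$.

For $t\le2T$, we have $\|v_t\Psi\|=O(N^{-2/5})$. Apply the inequality to $x_t$, to $e_t$, and to the stacked vectors $(e_{t,g},x_t)$, the last with $x=2\log d$ and a union bound over blocks. For the final claim, apply it to the coordinates of $y_t$ in a $\Sigma$-orthonormal basis of the subspace. Assumption 5 gives the stated orders. ∎

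*Proof of Theorem 2.* Put $\mathsf Z=(\beta^\top\beta)^{-1}\beta^\top\mathsf U$. By (A.1) and Lemma 3, $\|\mathsf Z\|/\sqrt T=O_P(N^{-2/5})$. Since $P\mathsf Y=\beta(\mathsf X+\mathsf Z)$,
$$PS_1P=\beta\big(I_r+O_P(\kappa)\big)\beta^\top.$$

The residuals in block $g$ are $\mathsf U_g-\beta_g\mathsf Z$. We have $\|\beta_g\|\le C\sqrt m$ and $\sqrt m\,N^{-2/5}=O(\kappa)$. So the thresholded residual covariance matrix is within $O_P(\kappa)$ of $\Gamma$ in operator norm.

It follows that $\widehat\Sigma_{\rm CSR}$ has relative error $O_P(\kappa)$ on $\mathbb R^d$. Lemma 2 applies to all $W_\gamma$ simultaneously. ∎

### A.4. Proof of Theorem 3

Note that $N_3\sim N$. Indeed, the first $2T$ weights sum to $o(N)$, and those beyond $N\log N$ sum to $O(N/\log N)$. Define
$$\Xi_0=N_3^{-1}\sum_{t\in I_3}q_te_tx_t^\top,\qquad \widehat E=N_3^{-1}\sum_{t\in I_3}q_tx_tx_t^\top=I_r+O_P(N^{-1/2}).$$

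Conditionally on the factors, $\Xi_0$ is centered Gaussian. Since $q_t(\Gamma_{ii}+v_t\Psi_{ii})\le1$, each of its rows has covariance at most $\widehat E/N_3$. Since $q_t\|\Gamma+v_t\Psi\|\le C$, we also have, for deterministic $w$,
$$|\Xi_0^\top w|=O_P(N^{-1/2})|w|,\qquad \|\Xi_0\|_F^2=O_P(d/N).\tag{A.5}$$

**Lemma 4.** *There are $r\times r$ matrices $A,D$ and a $d\times r$ matrix $\Upsilon$ such that*
$$\widehat B=(\beta+\Xi)A+\Upsilon,\qquad \Xi=\Xi_0D,$$
*and each of $\|AA^\top-I_r\|$, $\|D-I_r\|$, $\|\Upsilon\|_F$ and $\|\widehat\Gamma-\Gamma\|$ is $O_P(\kappa)$.*

*Proof.* By (A.1), Lemma 3 and Weyl's inequality, $\hat\lambda_r\ge cd$ with probability approaching 1. Thus $\|V\|=O_P(d^{-1/2})$.

Put $H=V^\top\beta$ and $\widehat{\mathsf X}=V^\top\mathsf Y=H\mathsf X+V^\top\mathsf U$. Then $\widehat{\mathsf X}\widehat{\mathsf X}^\top=TI_r$, and $\|V^\top\mathsf U\|/\sqrt T=O_P(N^{-2/5})$. Hence all singular values of $H$ are $1+O_P(\kappa)$.

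Let $\Pi=\widehat{\mathsf X}^\top\widehat{\mathsf X}/T$. The PCA residuals in block $g$ are
$$\mathsf Y_g(I-\Pi)=\mathsf U_g-\mathsf U_g\Pi-\beta_gH^{-1}V^\top\mathsf U(I-\Pi).$$
By Lemma 3, $\|\mathsf U_g\Pi\|/\sqrt T=\|\mathsf U_g\widehat{\mathsf X}^\top\|/T=O_P(\kappa)$, uniformly in $g$. The last term, divided by $\sqrt T$, is $O_P(\sqrt m\,N^{-2/5})$. This proves the bound on $\widehat\Gamma$.

Expanding $\widehat B$ gives $\widehat B=\beta A+\Xi_0H^\top+\Upsilon$, where
$$A=\widehat EH^\top+\Xi_0^\top V,\qquad \Upsilon=N_3^{-1}\sum_{t\in I_3}q_te_te_t^\top V.$$
The matrix $V$ is independent of the observations in $I_3$. So (A.5) gives $A=H^\top+O_P(\kappa)$, and we take $D=H^\top A^{-1}$.

Given $V$, the mean of $\Upsilon$ has Frobenius norm at most $C|I_3|\|V\|_F/N_3=O_P(d^{-1/2}\log N)$. Each summand $q_te_te_t^\top V$ has expected squared norm at most $Cd\|V\|_F^2$. The total conditional variance of $\Upsilon$ is therefore $O_P(\log N/N)$. Together these give $\|\Upsilon\|_F=O_P(\kappa)$. ∎

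Define
$$R^\circ(w)=|(\beta+\Xi)^\top w|^2+w^\top\Gamma w,\qquad f^\circ=\sqrt{R^\circ}.$$
Since $f^\circ(w)\ge c|w|$, Lemma 4 shows that $\widehat B\widehat B^\top+\widehat\Gamma$ has relative error $O_P(\kappa)$ with respect to $R^\circ$. The space $\mathcal S$ has dimension $O(\log d)$ and is independent of the observations in $I_2$. Lemmas 2 and 3 now give
$$R^\circ(\tilde w_{\gamma'})\le(1+O_P(\kappa^2))\min_{W_{\gamma'}}R^\circ,\qquad R(\hat w_\gamma)\le(1+O_P(\kappa^2))\min_{\mathcal S\cap W_\gamma}R.\tag{A.6}$$
Here $\kappa^2=o(N^{-1/2})$. Also $|f-f^\circ|(w)\le|\Xi^\top w|$. Comparing with the oracle at $\gamma'$ and using (A.5), we obtain
$$R^\circ(\tilde w_{\gamma'})\le\big(1+O_P(N^{-1/2})\big)R^*(\gamma').\tag{A.7}$$

**Lemma 5.** *For any $L\to\infty$, we can write $\Xi=\Xi^c+\Xi^e$, where every row of $\Xi^c$ has norm at most $(1+o_P(1))\sqrt{2L/N}$, uniformly over rows. Moreover, for deterministic $w$,*
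$$\|\Xi^e\|_F^2=o_P(de^{-L}/N),\qquad |\Xi^{e\top}w|=o_P(N^{-1/2})|w|_1.$$

*Proof.* Put $x^2=2L+2r\log L$ and $s_0^2=\|\widehat E\|/N_3$. Project each row of $\Xi_0$ on the ball of radius $xs_0$. Multiply the projection and the remainder by $D$ to obtain $\Xi^c$ and $\Xi^e$.

Given the factors, each row norm of $\Xi_0$ is stochastically dominated by $s_0\chi_r$. Furthermore,
$$\mathbb E(\chi_r-x)_+^2\le Cx^re^{-x^2/2}=o(e^{-L}).$$
Summing over rows and applying Markov's inequality proves both bounds. ∎

*Proof of part (i).* Take $L=\log(d/\sqrt N)$ and $\theta=\sqrt{2L/N}$. Write $\tilde w=\tilde w_\gamma$ and $\varrho=R(\tilde w)-R^*(\gamma)$. Optimality of $w^*$ gives $|\tilde w-w^*|^2\le C\varrho$. By Lemma 5,
$$\begin{aligned}|\Xi^\top\tilde w|&\le|\Xi^{c\top}\tilde w|+|\Xi^{e\top}w^*|+\|\Xi^e\|\,|\tilde w-w^*|\\&\le(1+o_P(1))\gamma\theta+o_P(N^{-1/4})\sqrt\varrho.\end{aligned}$$

We have $R(\tilde w)\le R^\circ(\tilde w)+2|\beta^\top\tilde w|\,|\Xi^\top\tilde w|$. Use (A.7), the boundedness of $R$, and $2N^{-1/4}\sqrt\varrho\le N^{-1/2}+\varrho$. This yields
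$$\varrho\le O_P(N^{-1/2})+(2+o_P(1))\gamma\theta\sqrt{R^*(\gamma)+\varrho}+o_P(1)\varrho.$$

Since $\theta\to0$, we first obtain $\varrho=o_P(1)$. Since $\theta\sqrt N\to\infty$ and $R^*(\gamma)\to h^2$, we then obtain $\varrho\le(1+o_P(1))2\gamma h\theta$. The second inequality in (A.6) transfers this bound to $\hat w_\gamma$.

*Proof of part (ii).* We have $f(\tilde w_\gamma)\le(1+C\|\Xi\|)f^\circ(\tilde w_\gamma)$. Combine this with (A.5)–(A.7).

*Proof of part (iii).* Let $\eta'$ be the largest number of the form $2^{-j}$, $j\ge1$, that does not exceed $\eta$. Then $\tilde w=\tilde w_{\gamma-\eta'}$ belongs to $\mathcal S$ for large $n$.

Choose $L$ with $L-\log(e+d/N)\to\infty$ so slowly that $\theta=\sqrt{2L/N}=o(\eta')$. Lemma 5 gives
$$\|\Xi^e\|=o_P(1),\qquad |\Xi^{c\top}\tilde w|=O_P(\theta).$$

By (A.1), (A.5) and Lemma 4, $\|\widehat B\|=O_P(\sqrt d)$ and $\|(\beta^\top J\widehat B)^{-1}\|=O_P(1/d)$. Set
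$$z=J\widehat B(\beta^\top J\widehat B)^{-1}\,\Xi^{c\top}\tilde w.$$
Then $z\in\mathcal S$, $\mathbf 1^\top z=0$, and $|z|=O_P(\theta/\sqrt d)$. In particular, $|z|_1=o_P(\eta')$. So $\tilde w+z\in\mathcal S\cap W_\gamma$ with probability approaching 1.

Moreover,
$$\beta^\top(\tilde w+z)=(\beta+\Xi)^\top\tilde w-\Xi^{e\top}\tilde w.$$
Using $f^\circ(\tilde w)\ge c|\tilde w|\ge cd^{-1/2}$, we obtain
$$f(\tilde w+z)\le f^\circ(\tilde w)+\|\Xi^e\|\,|\tilde w|+C|z|=(1+o_P(1))f^\circ(\tilde w).$$
The claim follows from (A.6), (A.7) and $R^*(\gamma-\eta')\le R^*(\gamma-\eta)$. For fixed $\gamma>\gamma^*$, choose an admissible $\eta\to0$ and apply Proposition 1. ∎

### A.5. Proof of Theorem 4

Assumption 2 holds almost surely. For $\gamma\le\gamma^*$, we have $h=(1+\lambda)\underline b-\lambda\overline b$. Spread the two masses over the stocks within $\delta_0$ of the respective endpoints. If $d\delta_0\to\infty$, this gives
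$$h^2\le R^*(\gamma)\le(h+\gamma\delta_0)^2+O_P\big(1/(d\delta_0)\big).$$
Taking $\delta_0=d^{-1/2}$ and $\delta_0=d^{-1/3}$ in turn yields
$$R^*(\gamma)=h^2+O_P(d^{-1/2}),\qquad R^*(\gamma^*)=O_P(d^{-2/3}).\tag{A.8}$$

**Lemma 6.** *Let $b$ have density $\mu$, and let $b'=b+s\zeta$ with $\zeta$ an independent standard normal variable. As $s\to0$ and $x\to\infty$, for $j=0,1,2$,*
$$\mathbb E\big[(b-\underline b)^j\,1\{b'\le\underline b-xs\}\big]\sim j!\,\mu(\underline b)(s/x)^{j+1}\bar\Phi(x),$$
$$\mathbb E[b\mid b'=\underline b-xs]-\underline b\sim s/x.$$
*The analogous statements hold at $\overline b$. The posterior mean is increasing in $b'$, and the posterior variance is at most $Cs^2$.*

*Proof.* Substitute $b=\underline b+sz/x$. The ratio $\bar\Phi(x+z/x)/\bar\Phi(x)$, and the corresponding ratio of normal densities, are at most $e^{-z}$ and converge to $e^{-z}$. Dominated convergence gives both displays.

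Monotonicity follows from the monotone likelihood ratio of the normal family. The posterior density is at most $\max\mu/\min\mu$ times a truncated normal density, whose variance is at most $s^2$. ∎

Put $L=\log(d/N)$ in part (i) and $L=\log(d/N^{3/2})$ in part (iii). In both parts, let $\delta=(2NL)^{-1/2}$.

*Lower bounds in parts (i) and (iii).* Given the factors, the weighted regression coefficients are sufficient. They are independent copies of $b'$, with $s^{-2}=\sum_tq_tx_t^2=(1+o_P(1))N$.

Take $x=\sqrt{2L}$, and let $Q$ count the coefficients outside $[\underline b-xs,\overline b+xs]$. Lemma 6 gives $Q=O_P(dN^{-1/2}e^{-L})$. This is $O_P(\sqrt N)$ in part (i) and $O_P(N)$ in part (iii).

All other stocks have posterior means in $[\underline b+\delta',\overline b-\delta']$, where $\delta'=(1-o_P(1))\delta$. The $Q$ exceptional posterior means lie within $\delta'$ of that interval. Given the data, $\beta^\top w$ has variance at most $Cs^2|w|^2$. Therefore every rule satisfies
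$$\beta^\top w\ge h+\gamma\delta'-\alpha|w|,\qquad \alpha=O_P(\delta\sqrt Q+N^{-1/2}).$$

In part (i), $\alpha^2=o_P(\delta)$. With $h_1=h+\gamma\delta'$,
$$R(w)\ge h_1^2-2h_1\alpha|w|+\sigma^2|w|^2\ge h^2+(1-o_P(1))\,2\gamma h\delta.$$
Now use (A.8) and $d^{-1/2}=o(\delta)$.

In part (iii), $h=0$ and $\alpha=o_P(1)$, so $f(w)\ge(1-o_P(1))\gamma^*\delta$. By (A.8), the ratio diverges because $\delta^2d^{2/3}=e^{2L/3}/(2L)\to\infty$.

*Upper bounds in parts (i) and (iii).* Given the factors, the variables $b_i'=b_i+\Xi_{0,i}$ are independent copies of $b'$, now with $s^2=\widehat E/N_3$.

The vectors $\sqrt{q_t}\,e_t$ are standard normal. Cauchy–Schwarz and a chi-square tail bound give
$$\max_i|\Upsilon_i|\le N_3^{-1}\max_i\Big(\sum_{t\in I_3}q_te_{t,i}^2\Big)^{1/2}\Big(\sum_{t\in I_3}q_t(V^\top e_t)^2\Big)^{1/2}=O_P(d^{-1/2}\log N).$$
Lemma 4 and $N^{1+c}\le d\le N^C$ then imply
$$\max_i|\widehat B_i/A-b_i'|=o_P(s/\log N).\tag{A.9}$$

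Let $k$ be a power of two within a factor of two of $\sqrt N L$ in part (i), and of $NL^2$ in part (iii). Fix $\iota>0$. Choose $x$ so that the expected number of stocks with $b_i'\le\underline b-xs$ is $(1+\iota)k$. Lemma 6 gives $x\sim\sqrt{2L}$. By Chebyshev's inequality, there are at least $k$ such stocks with probability approaching 1.

By (A.9), the $k$ stocks with the smallest $\widehat B_i/A$ then all satisfy $b_i'\le\underline b-x's$, where $x'=x-2/\log N$. Since $x(x-x')\to0$, replacing $x$ by $x'$ changes the moments in Lemma 6 by a factor $1+o(1)$.

Apply Chebyshev's inequality to $\sum_i(b_i-\underline b)1\{b_i'\le\underline b-x's\}$, using the cases $j=1,2$. Its terms are nonnegative. Hence the average of $b_i-\underline b$ over the selected $k$ stocks is at most $(1+2\iota)\delta$ with probability approaching 1. The same argument applies at $\overline b$.

Both sorted portfolios belong to $\mathcal S$, whatever the sign of $A$. Giving them weights $1+\lambda$ and $-\lambda$ yields
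$$\min_{\mathcal S\cap W_\gamma}R\le\big(h+(1+2\iota)\gamma\delta\big)^2+O(1/k).$$
In part (i), both $1/k$ and $\kappa^2$ are $o(\delta)$. In part (iii), $1/k=o(\delta^2)$. Apply (A.6) and let $\iota\downarrow0$.

*Part (ii).* Put $g_i=\min(b_i-\underline b,\overline b-b_i)$. Since $h(\gamma^*)=0$, every $w\in W_{\gamma^*}$ satisfies
$$\sum_i|w_i|g_i\le\beta^\top w\le f(w).$$
For any $\iota>0$, it follows that
$$|\Xi^\top w|\le\iota f(w)+|w|\Big(\sum_i(|\Xi_i|-\iota g_i)_+^2\Big)^{1/2}.$$

With probability approaching 1, $|\Xi_i|\le2|\Xi_{0,i}|$ for all $i$. The $g_i$ have a bounded density and are independent of $\Xi_0$. So, given the factors,
$$\mathbb E(2|\Xi_{0,i}|-\iota g_i)_+^2\le C\iota^{-1}\,\mathbb E|\Xi_{0,i}|^3=O_P(\iota^{-1}N^{-3/2}).$$

Let $\iota\to0$ so slowly that $d/(\iota N^{3/2})\to0$. Then $|\Xi^\top w|=o_P(1)f(w)$, uniformly on $W_{\gamma^*}$. Thus $f(\tilde w_{\gamma^*})=(1+o_P(1))f^\circ(\tilde w_{\gamma^*})$, and (A.6) and (A.7) finish the proof. ∎
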